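# A Rate-Distortion Limit for Linear Encoders of Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion methods for domain generalization penalize the information that a representation keeps beyond a domain-free latent instance. For continuous features, the Twins method defines this penalty by adding uniform noise, proves its guarantees for linear encoders, and then passes to the Gaussian information bottleneck. In this paper, we ask whether a sufficiently wide linear encoder attains the Gaussian bottleneck when the data are exactly Gaussian. It does not, unless the Gaussian optimum is itself trivial. We first prove a dimension-free scaling inequality for entropy under uniform noise. Then, we show that collapse is optimal among linear encoders of all widths exactly when the trade-off parameter satisfies $\lambda\le\sqrt{1-\rho^2}$, where $\rho$ is the top canonical correlation. The Gaussian bottleneck predicts $\lambda\le1-\rho^2$. For every $\lambda$, unlimited width closes at most 13.1% of the gap between the best coordinatewise encoder and the Gaussian optimum. Lastly, we show that width closes the whole gap for every noise with finite Fisher information.

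## 1 Introduction

A representation that generalizes across domains should keep what the domains share and discard the rest. The paper *A Rate-Distortion Approach to Domain Generalization*, henceforth the Twins paper, expresses this goal through the penalty $\widehat h(Z^e|X)-\lambda\widehat h(Z^e)$. Here $X$ is a domain-free latent instance, $Z^e$ encodes its observation in domain $e$, and $\widehat h$ is differential entropy after the addition of uniform noise. To obtain a tractable loss, that paper assumes Gaussian data and evaluates the entropies as in the Gaussian bottleneck (Chechik et al., 2005).

Gaussian data do not make the uniform noise Gaussian. However, there is a good reason to expect width to remove the difference. A wide encoder can spread each feature over many coordinates, and the noise then averages out. For Laplace or logistic noise, this reasoning is correct (Proposition 3.5).

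In this paper, we show that it fails for the uniform noise of the Twins penalty, for every encoder matrix. The difficulty is that the noisy code confines the input to a polytope with arbitrarily many facets, so that neither its entropy nor the optimal decoder has a usable closed form. Our contributions are the following:

- We prove that $\widehat h(sV)\ge s\,\widehat h(V)$ for $s\in[0,1]$ and every random vector $V$ with finite second moment. This gives the exact collapse threshold of linear encoders.
- We prove a rate-distortion converse for dithered linear encoders that holds at every width and every rate, with joint entropy coding and any decoder.
- We determine the optimal linear penalty to within $0.034(1-\lambda)$ bit per active direction, and show that at least 86.9% of the gap to the Gaussian bottleneck survives at every width.

## 2 Preliminary on the Twins Penalty

Logarithms are natural. For a random vector $V\in\mathbb R^d$ with finite second moment, and independent noise $\varepsilon\sim\mathrm{Uniform}([0,1]^d)$, define

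$$\widehat h(V)=h(V+\varepsilon)=I(V;V+\varepsilon),\qquad \widehat h(V|X)=h(V+\varepsilon|X).$$

This quantity is nonnegative and translation invariant. It does not decrease when an independent vector is added to $V$.

Fix a domain $e$ and $0<\lambda<1$. For an encoder $\Phi$, write $Z^e=\Phi(X^e)$ and $T=Z^e+\varepsilon$. The Twins penalty is

$$L(\Phi)=\widehat h(Z^e|X)-\lambda\widehat h(Z^e)=(1-\lambda)I(X^e;T)-I(X;T).\tag{1}$$

A constant, or *collapsed*, encoder has penalty $0$.

**Assumption 1** (Gaussian domain). *The pair $(X,X^e)$ is centered and jointly Gaussian, $X^e\in\mathbb R^n$, and $\Sigma_{X^e|X}$ is positive definite.*

The variable $X$ may also be a jointly Gaussian view $X^{e'}$ from another domain, which is the proxy used by Twins.

Let $0<s_1\le\dots\le s_n\le1$ be the square roots of the eigenvalues of $\Sigma_{X^e}^{-1}\Sigma_{X^e|X}$. Thus $s_1=\sqrt{1-\rho^2}$, where $\rho$ is the top canonical correlation. After an invertible linear change of coordinates, $X^e$ has covariance $I_n$ and conditional covariance $S^2$, with $S=\mathrm{diag}(s_j)$. A linear encoder $A\in\mathbb R^{d\times n}$ of *width* $d$ then has penalty

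$$L(A)=\widehat h(ASN)-\lambda\widehat h(AN),\qquad N\sim\mathcal N(0,I_n).\tag{2}$$

Put $\psi(t)=\widehat h(tN_1)$. We compare three values:

$$
\begin{aligned}
L_{\rm lin}&=\inf_{d\ge1}\ \inf_{A\in\mathbb R^{d\times n}}L(A),\\
L_{\rm diag}&=\sum_j\inf_{t\ge0}\big[\psi(s_jt)-\lambda\psi(t)\big],\\
L_{\rm Gauss}&=\sum_j\inf_{t\ge0}\tfrac12\big[\log(1+s_j^2t^2)-\lambda\log(1+t^2)\big].
\end{aligned}
$$

The second is the optimum over diagonal $A$, which use one coordinate per canonical direction. The third is the infimum of the right side of (1) over all stochastic encoders $X^e\mapsto T$ (Globerson & Tishby, 2004; Chechik et al., 2005). It is negative exactly when $\lambda>s_1^2$. We therefore have

$$L_{\rm Gauss}\le L_{\rm lin}\le L_{\rm diag}\le0 .$$

**Problem 2.1** (Value of width). *For which $\lambda$ does some linear encoder beat collapse? How much of the gap $L_{\rm diag}-L_{\rm Gauss}$ can width recover?*

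## 3 Method

### 3.1 A Scaling Inequality

Under Gaussian noise, the information carried by a weak signal is quadratic in its amplitude. Under uniform noise, attenuation costs at most a linear factor, whatever the dependence among the coordinates.

**Theorem 3.1.** *For every $d$, every random vector $V\in\mathbb R^d$ with finite second moment, and every $s\in[0,1]$,*

$$\widehat h(sV)\ge s\,\widehat h(V).$$

*Sketch of Proof.* In one dimension, the inequality follows from concavity in the length of the noise interval. It says that attenuating a coordinate by $s$ keeps at least as much information as erasing it with probability $1-s$. We make this replacement one coordinate at a time, and then bound the information lost to erasures. Appendix A gives the details. $\square$

### 3.2 Theoretical Guarantee

Our first consequence answers the first part of Problem 2.1.

**Theorem 3.2** (Collapse threshold). *Under Assumption 1, every linear encoder satisfies*

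$$I(X;T)\le\Big(1-\sqrt{1-\rho^2}\Big)\,I(X^e;T),\tag{3}$$

*and the constant is best possible. Consequently, $L_{\rm lin}<0$ if and only if $\lambda>\sqrt{1-\rho^2}$.*

The proof is in Appendix B. For unrestricted encoders the best constant in (3) is $\rho^2$, which is asymptotically twice as large when $\rho\to0$.

Throughout the range $s_1^2<\lambda<s_1$, the Gaussian bottleneck learns a feature, while every nonzero linear encoder is strictly worse than a constant. A risk constraint does not repair this. Replacing $A$ by $tA$ preserves the risk of the best linear classifier, and $L(tA)\to0$ as $t\to0$. Hence the risk-constrained problem has no minimizer unless the constant encoder is feasible.

To go above the threshold, we bound the rate needed to explain a given amount of variance. Define

$$b_j(A)=\mathrm{Var}\big(\mathbb E[N_j\mid AN+\varepsilon]\big),\qquad
r_0(b)=\begin{cases}b,&0\le b\le\frac12,\\[2pt] \frac12\log\dfrac{e}{2(1-b)},&\frac12\le b<1.\end{cases}$$

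Since $I(N;AN+\varepsilon)$ is finite, $b_j(A)<1$. The function $r_0$ is increasing, convex and continuously differentiable.

**Theorem 3.3** (Rate bound). *For all $d,n$ and all $A\in\mathbb R^{d\times n}$,*

$$\widehat h(AN)\ge\sum_{j=1}^n r_0\big(b_j(A)\big).$$

*Sketch of Proof.* Letting $s\to1$ in Theorem 3.1 gives $\widehat h(AN)\ge\sum_jb_j$. In the directions with $b_j>1/2$, we first reveal part of $N_j$ as Gaussian side information. We charge the revealed part at the Shannon rate and the remainder at the rate just obtained. See Appendix C. $\square$

Shannon's bound has $r_G(b)=-\frac12\log(1-b)$ in place of $r_0$. Theorem 3.3 doubles its slope at $0$, and the doubled slope is attained by diagonal encoders (Lemma B.2). For the next statement, put

$$\gamma=\tfrac12\log\tfrac e2,\qquad \delta=\tfrac12\log\tfrac\pi3,\qquad \eta=\frac{\delta}{\gamma+\delta}<0.131 .$$

In bits, $\gamma\approx0.2213$ and $\delta\approx0.0333$.

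**Theorem 3.4** (Value of width). *Under Assumption 1, let $k=\#\{j:s_j<\lambda\}$ be the number of active directions. Then*

$$0\le L_{\rm diag}-L_{\rm lin}\le\min\big\{\eta\,(L_{\rm diag}-L_{\rm Gauss}),\ (1-\lambda)\,\delta\,k\big\}.$$

*Moreover, $L_{\rm lin}>L_{\rm Gauss}$ whenever $L_{\rm Gauss}<0$.*

*Sketch of Proof.* We join the two covariances in (2) by a path, while moving the weight on the entropy from $\lambda$ to $1$. The derivative involves only the rate and the numbers $b_j$, so Theorem 3.3 applies at every point. Choosing a separate speed for each direction splits the bound into $n$ scalar problems. See Appendix D. $\square$

### 3.3 Recovering the Gaussian Bottleneck

The obstruction depends on both the noise and the linearity of the encoder. The following proposition is proved by standard arguments in Appendix E.

**Proposition 3.5.** *Suppose Assumption 1 holds.*

*(a) Replace $\varepsilon$, on the right side of (1), by i.i.d. noise with an absolutely continuous density of finite Fisher information. Then the infimum over linear encoders of all widths is $L_{\rm Gauss}$.*

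*(b) With uniform noise, some nonlinear encoder has negative penalty if and only if $\lambda>1-\rho^2$.*

Part (a) covers uniform noise plus an arbitrarily small independent Gaussian. The limits of infinite width and vanishing smoothing therefore do not commute.

## 4 Worked Examples

### 4.1 Additive Domain Noise

Let $X\sim\mathcal N(0,I_n)$ and $X^e=X+\sigma W^e$, with independent standard Gaussian vectors $W^e$. Table 1 evaluates Theorem 3.2 when the penalty conditions on the latent $X$, and when it conditions on a twin $X^{e'}$.

| $1/\sigma^2$ | Latent, Gaussian | Latent, linear | Twin, Gaussian | Twin, linear |
|---|---|---|---|---|
| 1 | 0.500 | 0.707 | 0.750 | 0.866 |
| 9 | 0.100 | 0.316 | 0.190 | 0.436 |
| 99 | 0.010 | 0.100 | 0.020 | 0.141 |

Table 1: The largest $\lambda$ at which collapse is optimal, for the Gaussian bottleneck and for linear encoders under the Twins penalty.

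### 4.2 Dithered Quantization

Let $U$ be an independent uniform dither on $[0,1]^d$. Then $H(\lfloor AN+U\rfloor\mid U)=\widehat h(AN)$, and observing the quantized vector together with $U$ is equivalent to observing $AN+\varepsilon$ (Zamir & Feder, 1992).

Suppose such a quantizer has rate $R$ and mean squared error $D\le 1$, both per source coordinate, under any decoder. Theorem 3.3 and Jensen's inequality give

$$R\ge1-D\quad\text{if }D\ge\tfrac12,\qquad R\ge\tfrac12\log\tfrac1D+\gamma\quad\text{if }D\le\tfrac12 .$$

By Lemma D.3, a multiple of the identity comes within $\delta$ of this bound at every $D$. Thus no overcomplete transform saves more than $0.034$ bit per coordinate, at any rate.

### 4.3 Scalar Data

For $n=1$, width gives no gain at all. Let $a\in\mathbb R^d$ be a nonzero encoder. The component of $T$ orthogonal to $a$ is independent of the data. Given this component, the noise along $a$ is uniform on a chord of the cube, of some length $C$. Hence

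$$L(a)=\mathbb E\big[\psi(s_1\|a\|/C)-\lambda\psi(\|a\|/C)\big]\ge L_{\rm diag}.$$

## 5 Related Work

### 5.1 Relation to the Information Bottleneck

The Twins paper takes its noisy entropy from Kirsch et al. (2020). Its guarantees concern invariant features that are deterministic functions of the latent, so they do not conflict with our results for $s_1>0$. Chechik et al. (2005) solve the Gaussian bottleneck, and Wu et al. (2019) study the collapse threshold of unrestricted encoders. Binucci & Banelli (2026) analyze quantized Gaussian bottleneck features through a Gaussian test-channel approximation. Park et al. (2026) show that linear encoders with stable noise are suboptimal for non-Gaussian stable data. For the optimum of (2) over all widths, we know of no earlier lower bound better than $L_{\rm Gauss}$.

### 5.2 Relation to Overcomplete Quantization

The upper bound $\gamma+\delta=\frac12\log(\pi e/6)$ on the loss of scalar dithered quantization of a Gaussian source is classical (Zamir & Feder, 1996). Redundant measurements have been studied for oversampling (Zamir & Feder, 1995), consistent reconstruction (Goyal et al., 1998), and Poisson hyperplanes (Baccelli & O'Reilly, 2019). Goyal (2011) analyzes parallel dithered quantizers of a scalar, which is the setting of Section 4.3. Lei et al. (2024) observe experimentally that larger latent dimensions do not help neural compressors of Gaussian data. Theorem 3.3 is a converse for all linear transforms at once, and it uses no high-resolution approximation.

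### 5.3 Relation to Entropy Inequalities

In fractal geometry, $\widehat h$ is known as entropy at a given scale. Varjú (2019, Lemma 8) records that in one dimension it is monotone and Lipschitz in the logarithm of the scale. Theorem 3.1 is instead multiplicative and independent of the dimension. Its tensorization step borrows two known ideas: the more-capable order of Körner & Marton (1977), and comparison with an erasure channel (Samorodnitsky, 2016; Polyanskiy & Wu, 2017). Lemma D.2 is an instance of the duality of Toland (1978).

## 6 Conclusion

We have shown that the Twins penalty and its Gaussian counterpart have different linear optima, even for Gaussian data and unlimited width. The collapse threshold moves from $1-\rho^2$ to its square root, and width recovers at most 13.1% of the loss. We have not shown that width gives no gain at all. The equality $L_{\rm lin}=L_{\rm diag}$ is proved here only for $\lambda\le s_1$ and for $n=1$. We conjecture that it always holds.

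## A Proof of Theorem 3.1

**Lemma A.1.** *Theorem 3.1 holds for $d=1$.*

*Proof.* Let $\mu$ be the law of $V$ and let $\zeta(p)=-p\log p$. For $\Delta>0$, set

$$F(\Delta)=\int_{\mathbb R}\zeta\big(\mu((x-\Delta,x])\big)\,dx.\tag{4}$$

The density of $V/\Delta+\varepsilon$ at $z$ is $\mu((\Delta z-\Delta,\Delta z])$. Therefore $\widehat h(V/\Delta)=F(\Delta)/\Delta$, and $0\le F<\infty$.

For $u>0$, take $J_1=(x-\Delta-u,x]$ and $J_2=(x-\Delta,x+u]$. The masses of $J_1$ and $J_2$ lie between those of their intersection and their union, and the two pairs have the same sum. Concavity of $\zeta$ gives

$$\zeta(\mu(J_1\cup J_2))+\zeta(\mu(J_1\cap J_2))\le\zeta(\mu(J_1))+\zeta(\mu(J_2)).$$

Integrating over $x$ yields $F(\Delta+2u)+F(\Delta)\le2F(\Delta+u)$. So the sequence $F(\Delta+mu)$, $m\ge0$, has nonincreasing increments. Since it is nonnegative, no increment can be negative. Thus $F$ is nondecreasing, and for $0<s\le1$,

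$$\widehat h(sV)=sF(1/s)\ge sF(1)=s\,\widehat h(V).$$

The case $s=0$ is trivial. $\square$

*Proof of Theorem 3.1.* Let $O_i=V_i+\varepsilon_i$ and $O_i'=sV_i+\varepsilon_i'$, with independent uniform noises. Let $E_i$ equal $O_i$ with probability $s$ and an erasure symbol otherwise, independently of everything else.

Fix $i$ and put $W=(O'_{<i},E_{>i})$. Applying Lemma A.1 to the conditional law of $V_i$ given $W$, we obtain

$$I(V;O_i'|W)=\widehat h(sV_i|W)\ge s\,\widehat h(V_i|W)=I(V;E_i|W).$$

Adding $I(V;W)$ gives $I(V;O'_{\le i},E_{>i})\ge I(V;O'_{<i},E_{\ge i})$. Chaining over $i$ shows that $\widehat h(sV)=I(V;O')\ge I(V;E)$.

Finally, $E_{<i}$ is a function of $O_{<i}$ and independent coins. Hence

$$I(V;E)=\sum_iI(V;E_i|E_{<i})=s\sum_ih(O_i|E_{<i})\ge s\sum_ih(O_i|O_{<i})=s\,\widehat h(V).\qquad\square$$

## B Proof of Theorem 3.2

We use the conditional I-MMSE identity (Guo et al., 2005). If $V$ is real with finite variance, $N'$ is standard normal and independent of $(V,R)$, and $W=\sqrt q\,V+N'$, then

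$$\tfrac{d}{dq}I(V;W|R)=\tfrac12\,\mathbb E\,\mathrm{Var}(V|W,R).$$

**Lemma B.1.** *For $u\in\mathbb R^n$, let $A_u=A\,\mathrm{diag}(e^{u_j})$ and $\mathcal H(u)=\widehat h(A_uN)$. Then $\mathcal H$ is continuously differentiable, and $\partial_j\mathcal H(u)=b_j(A_u)$.*

*Proof.* Work locally in $u$ and fix $M>\max_je^{u_j}$. Let $V=MN$ and $T=AV+\varepsilon$. Let $W_j=\sqrt{q_j}\,V_j+N_j'$, where $q_j=e^{-2u_j}-M^{-2}$ and $N'$ is an independent standard Gaussian vector. Given $W$, the vector $V$ is Gaussian with covariance $\mathrm{diag}(e^{2u_j})$. Therefore

$$\mathcal H(u)=I(V;T|W)=I(V;T)+I(V;W|T)-I(V;W).$$

Apply the I-MMSE identity to $W_j$, conditioning on the other coordinates of $W$:

$$\frac{\partial\mathcal H}{\partial q_j}=\tfrac12e^{2u_j}\big(1-b_j(A_u)\big)-\tfrac12e^{2u_j}.$$

Since $dq_j/du_j=-2e^{-2u_j}$, the formula follows.

For continuity, let $\varphi_u$ be the density of $\mathcal N(0,\mathrm{diag}(e^{2u_j}))$ and let $K_z=\{v:z-Av\in[0,1]^d\}$. With the convention $0/0=0$,

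$$e^{2u_j}b_j(A_u)=\int\frac{\big(\int_{K_z}v_j\varphi_u\big)^2}{\int_{K_z}\varphi_u}\,dz .$$

The integrand is continuous in $u$ and is at most $\int_{K_z}v_j^2\varphi_u$. Locally in $u$, the density $\varphi_u$ is bounded by a multiple of one fixed Gaussian density, so dominated convergence applies. $\square$

In particular, $\beta(t):=t\psi'(t)$ is the variance of $N_1$ explained by $tN_1+\varepsilon$.

**Lemma B.2.** *There is a positive continuous function $g$ on $[0,\infty)$, with $g(0)=1$ and $e^{x^2/8}g(x)$ nonincreasing, such that for $\Delta=1/t$,*

$$\beta(t)=\frac1\Delta\int_0^\Delta g(x)\,dx,\qquad \psi(t)-\beta(t)=\int_\Delta^\infty\frac{g(x)}x\,dx.\tag{5}$$

*Hence $\beta'>0$, and $\beta$ maps $(0,\infty)$ onto $(0,1)$. As $t\to0$, both $\psi(t)/t$ and $\beta(t)/t$ tend to $\int_0^\infty g\in(0,\infty)$.*

*Proof.* Take $F$ from (4) for the standard normal density $\varphi$. The Gaussian tails justify differentiating under the integral:

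$$F'(\Delta)=-1-\int\varphi(y)\log\Big(\int_y^{y+\Delta}\varphi\Big)dy,\qquad F''(\Delta)=-\int\frac{\varphi(y)\varphi(y+\Delta)}{\int_y^{y+\Delta}\varphi}\,dy .$$

The first formula gives $F'(\infty)=-1-\int_0^1\log p\,dp=0$. Centering the interval in the second gives $F''(\Delta)=-g(\Delta)/\Delta$, where

$$g(x)=\mathbb E\Big[\Big(\int_0^1\cosh(N_1xv/2)\,e^{x^2(2-v^2)/8}\,dv\Big)^{-1}\Big].$$

This function has the stated properties because $2-v^2\ge1$.

From $\psi(t)=tF(1/t)$ we get $\psi-\beta=F'(\Delta)$, which yields the second identity in (5). We also get $\Delta\beta=F-\Delta F'$. This expression has derivative $g$ in $\Delta$, and it tends to $0$ as $\Delta\to0$ because $0\le\beta\le1$. The first identity follows. The remaining claims follow from (5), since $g$ is strictly decreasing and integrable. $\square$

*Proof of Theorem 3.2.* Since $S^2\succeq s_1^2I$, the vector $ASN$ is distributed as $s_1AN$ plus an independent Gaussian vector. By Theorem 3.1,

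$$\widehat h(ASN)\ge\widehat h(s_1AN)\ge s_1\widehat h(AN).$$

Now $I(X^e;T)=\widehat h(AN)$ and $I(X;T)=\widehat h(AN)-\widehat h(ASN)$. This proves (3), and it also gives $L(A)\ge(s_1-\lambda)\widehat h(AN)$.

For the width-one encoder $A=(t,0,\dots,0)$, Lemma B.2 gives $\psi(s_1t)/\psi(t)\to s_1$ as $t\to0$. So (3) is sharp, and $L(A)<0$ for small $t>0$ whenever $\lambda>s_1$. $\square$

## C Proof of Theorem 3.3

We use two standard facts. If a law $P$ has mean $m$, the Donsker–Varadhan inequality with a linear test function gives

$$D\big(P\,\|\,\mathcal N(0,I)\big)\ge\tfrac12\|m\|^2.\tag{6}$$

If $W$ is standard normal, the Gaussian maximum entropy bound gives

$$I(W;T)\ge-\tfrac12\log\big(1-\mathrm{Var}\,\mathbb E[W|T]\big).\tag{7}$$

In this appendix, $T=AN+\varepsilon$, $m_j=\mathbb E[N_j|T]$ and $b_j=b_j(A)$. The vectors $W$ and $N'$ are independent standard Gaussians.

**Lemma C.1.** *For every $A$, we have $\widehat h(AN)\ge\sum_jb_j(A)$.*

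*Proof.* For $0<s<1$, write $N=\sqrt{1-s^2}\,W+sN'$. Since $W$ and $T$ are independent given $N$, we have $\mathbb E[W_j|T]=\sqrt{1-s^2}\,m_j$. By (6) and Theorem 3.1,

$$\frac{1-s^2}2\sum_jb_j\le I(W;T)=\widehat h(AN)-\widehat h(sAN)\le(1-s)\,\widehat h(AN).$$

Divide by $1-s$ and let $s\to1$. $\square$

*Proof of Theorem 3.3.* Choose $\theta_j\in[0,1)$ and write $N_j=\sqrt{\theta_j}\,W_j+\sqrt{1-\theta_j}\,N_j'$. With $A'=A\,\mathrm{diag}(\sqrt{1-\theta_j})$,

$$\widehat h(AN)=I(W;T)+\widehat h(A'N').$$

The $W_j$ are independent, and $\mathbb E[W_j|T]=\sqrt{\theta_j}\,m_j$. So (7) gives

$$I(W;T)\ge\sum_jI(W_j;T)\ge-\tfrac12\sum_j\log(1-\theta_jb_j).$$

Observing $(T,W)$ is the same as observing $(A'N'+\varepsilon,W)$, and $W$ is independent of $(N',\varepsilon)$. Hence $b_j(A')=\mathrm{Var}\,\mathbb E[N_j'|T,W]$. The statistic $\xi_j=m_j-\sqrt{\theta_j}\,b_jW_j$ is a function of $(T,W)$, and

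$$\mathbb E\xi_j^2=b_j(1-\theta_jb_j),\qquad \mathbb E\xi_jN_j'=\sqrt{1-\theta_j}\,b_j .$$

Cauchy–Schwarz gives $b_j(A')\ge(1-\theta_j)b_j/(1-\theta_jb_j)$, which is also trivially true when $b_j=0$. Applying Lemma C.1 to $A'$, we conclude that

$$\widehat h(AN)\ge\sum_j\Big[-\tfrac12\log(1-\theta_jb_j)+\frac{(1-\theta_j)b_j}{1-\theta_jb_j}\Big].$$

Take $\theta_j=0$ if $b_j\le1/2$, and $\theta_j=2-1/b_j$ otherwise. In both cases the bracket equals $r_0(b_j)$. $\square$

## D Proof of Theorem 3.4

For a continuous function $r$ on $[0,1)$ with $r(0)=0$, define

$$\ell_r(s)=\inf_{0\le c<\lambda}\Big\{\int_\lambda^1r(c/\omega)\,d\omega-c\log\frac1s\Big\}.\tag{8}$$

Besides $r_0$ and $r_G$, we use the scalar rate function $r_1$. It is defined by $r_1(\beta(t))=\psi(t)$ and $r_1(0)=0$.

**Lemma D.1.** *There are $c_j\in[0,\lambda)$, independent of $A$, such that every linear encoder satisfies*

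$$L(A)\ge\sum_j\Big\{\int_\lambda^1r_0(c_j/\omega)\,d\omega-c_j\log\frac1{s_j}\Big\}\ge\sum_j\ell_{r_0}(s_j).\tag{9}$$

*Proof.* For each $j$, we choose $c_j$ and a continuous function $\kappa_j$ on $[\lambda,1]$ such that, for all $b\in[0,1)$,

$$r_0(b)-\kappa_j(\omega)\,b\ge r_0(c_j/\omega)-\kappa_j(\omega)\frac{c_j}{\omega},\qquad \int_\lambda^1\kappa_j(\omega)\frac{d\omega}\omega=\log\frac1{s_j}.\tag{10}$$

If $s_j\ge\lambda$, take $c_j=0$ and $\kappa_j=\log s_j/\log\lambda\in[0,1]$. This works because $r_0(b)\ge b$.

If $s_j<\lambda$, take $\kappa_j(\omega)=r_0'(c_j/\omega)$, so that the inequality in (10) holds by convexity. Since $r_0'(b)=\max\{1,\frac1{2(1-b)}\}$, the integral in (10) is continuous in $c_j$. It equals $\log(1/\lambda)$ at $c_j=0$ and diverges as $c_j\to\lambda$. Some $c_j$ therefore gives the required value.

Now define $u_j(\omega)=-\int_\lambda^\omega\kappa_j(x)\,dx/x$. Then $A_{u(\lambda)}=A$ and $A_{u(1)}=AS$. By (2) and Lemma B.1,

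$$L(A)=\int_\lambda^1\frac d{d\omega}\big[\omega\,\mathcal H(u(\omega))\big]d\omega=\int_\lambda^1\Big[\mathcal H(u(\omega))-\sum_j\kappa_j(\omega)\,b_j(A_{u(\omega)})\Big]d\omega .$$

Apply Theorem 3.3 to $A_{u(\omega)}$, and then apply (10). This gives (9). $\square$

**Lemma D.2.** *We have $L_{\rm diag}=\sum_j\ell_{r_1}(s_j)$ and $L_{\rm Gauss}=\sum_j\ell_{r_G}(s_j)$.*

*Proof.* Take $f(u)=\psi(e^u)$ with $r=r_1$, or $f(u)=\frac12\log(1+e^{2u})$ with $r=r_G$. In both cases $f''>0$, the derivative $f'$ maps $\mathbb R$ onto $(0,1)$, and $r(f'(u))=f(u)$.

Let $f^*$ be the convex conjugate, so that $f(u)=\sup_{0<b<1}[bu-f^*(b)]$. Substitute this for the second term below, exchange the two infima, and put $c=\lambda b$:

$$\inf_u\big[f(u+\log s)-\lambda f(u)\big]=\inf_{0<c<\lambda}\big[\lambda f^*(c/\lambda)-f^*(c)+c\log s\big].$$

Since $f^*(b)-b\,(f^*)'(b)=-r(b)$, the derivative of $\omega f^*(c/\omega)$ in $\omega$ is $-r(c/\omega)$. The right side is thus the infimum in (8). The endpoints $t=0$ and $c=0$ both contribute the value $0$. $\square$

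**Lemma D.3.** *For $0\le b<1$,*

$$r_1(b)-r_0(b)\le\delta\min\{2b,1\},\qquad r_0(b)-r_G(b)\ge\gamma\min\{2b,1\}.$$

*Proof.* For $b\ge1/2$, we have $r_0-r_G=\gamma$. On $[0,1/2]$, this difference is the concave function $b+\frac12\log(1-b)$, whose endpoint values are $0$ and $\gamma$. The second inequality follows.

For the first, the maximum entropy bound and the best linear estimator give

$$\psi(t)\le\tfrac12\log(1+12t^2)+\gamma+\delta,\qquad 1-\beta(t)\le\frac1{1+12t^2}.\tag{11}$$

Hence $r_1\le r_G+\gamma+\delta$, which settles the case $b\ge1/2$.

If $0<b=\beta(t)\le1/2$, then (11) forces $\Delta^2=t^{-2}\ge12$. By (5),

$$\frac{r_1(b)-b}b=\frac{\Delta\int_\Delta^\infty g(x)\,dx/x}{\int_0^\Delta g(x)\,dx}.$$

The denominator increases with $\Delta$. The derivative of the numerator is

$$\int_\Delta^\infty\frac{g(x)}x\,dx-g(\Delta)\le\frac{g(\Delta)}{\Delta^2}\int_\Delta^\infty x\,e^{-(x^2-\Delta^2)/8}dx-g(\Delta)=g(\Delta)\Big(\frac4{\Delta^2}-1\Big)<0 .$$

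So the ratio increases with $b$ on $(0,1/2]$. At $b=1/2$ it is at most $2\delta$, by the case already settled. $\square$

*Proof of Theorem 3.4.* Lemma D.3 gives $r_0\ge(1-\eta)r_1+\eta\,r_G$. The expression in braces in (8) is affine in $r$, so

$$\ell_{r_0}\ge(1-\eta)\,\ell_{r_1}+\eta\,\ell_{r_G}.$$

Lemmas D.1 and D.2 now give $L_{\rm lin}\ge(1-\eta)L_{\rm diag}+\eta L_{\rm Gauss}$, which is the first bound.

Lemma D.3 also gives $r_0\ge r_1-\delta$, and hence $\ell_{r_0}\ge\ell_{r_1}-(1-\lambda)\delta$. If $s\ge\lambda$, then $r_0(b)\ge b$ implies $\ell_{r_0}(s)=0\ge\ell_{r_1}(s)$. Only the $k$ active directions therefore incur the loss $(1-\lambda)\delta$. This is the second bound.

Finally, suppose $L_{\rm Gauss}<0$. If all the $c_j$ in (9) vanish, then $L_{\rm lin}=0>L_{\rm Gauss}$. Otherwise, replacing $r_0$ by $r_G$ strictly decreases the middle expression in (9), and the result is still at least $L_{\rm Gauss}$. In both cases $L_{\rm lin}>L_{\rm Gauss}$. $\square$

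## E Proof of Proposition 3.5

No encoder has penalty below $L_{\rm Gauss}$, so only the constructions are needed.

**(a)** Let $p$ be the noise density, let $\chi_\star=-p'/p$, and let $J=\mathbb E\chi_\star(\varepsilon_1)^2$. Put $a=t/\sqrt{dJ}$ and $T_i=aN_1+\varepsilon_i$ for $i\le d$. We claim that

$$I(N_1;T)\to\tfrac12\log(1+t^2)\qquad\text{as }d\to\infty.$$

The result then follows by giving each canonical direction its own block of coordinates, and applying the claim at $t$ and at $s_jt$.

For the upper bound, the posterior score at the true value is $-N_1+a\sum_i\chi_\star(\varepsilon_i)$, which has second moment $1+t^2$. A density on $\mathbb R$ with Fisher information $J'$ has entropy at least $\frac12\log(2\pi e/J')$ (Stam, 1959). Applying this to the posterior and using Jensen's inequality gives $I(N_1;T)\le\frac12\log(1+t^2)$.

For the lower bound, take a smooth compactly supported function $\chi$ with $\mathrm{Var}\,\chi(\varepsilon_1)>0$, and set

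$$\xi=d^{-1/2}\sum_i\big(\chi(T_i)-\mathbb E\chi(\varepsilon_1)\big).$$

By dominated convergence, $\mathbb E[\xi|N_1]\to tJ^{-1/2}\,\mathbb E[\chi'(\varepsilon_1)]\,N_1$ in $L^2$, and $\mathbb E\,\mathrm{Var}(\xi|N_1)\to\mathrm{Var}\,\chi(\varepsilon_1)$. Estimating $N_1$ linearly from $\xi$ and using (7), we get

$$\liminf_{d\to\infty}I(N_1;T)\ge\tfrac12\log\Big(1+t^2\,\frac{(\mathbb E\chi'(\varepsilon_1))^2}{J\,\mathrm{Var}\,\chi(\varepsilon_1)}\Big).$$

Integration by parts gives $\mathbb E\chi'=\mathbb E\chi\chi_\star$. Letting $\chi\to\chi_\star$ in $L^2(p)$ sends the fraction to $1$, which proves the claim.

**(b)** We use a rare threshold event, as in low-rate quantization (Marco & Neuhoff, 2006). Suppose $\lambda>1-\rho^2$, so that $\rho>0$. Let $Z^e=\mathbf 1\{X_1^e>\tau\}$ and $q=\mathbb P(Z^e=1)$. The noisy code $T$ determines $Z^e$ almost surely, so the penalty is $(1-\lambda)H(Z^e)-I(X;Z^e)$.

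As $\tau\to\infty$, we have $H(Z^e)=(1+o(1))\,q\tau^2/2$. The variable $\mathbb E[X_1^e|X]/\rho$ is standard normal, and its mean given $Z^e=1$ is at least $\rho\tau$. By (6), $I(X;Z^e)\ge q\rho^2\tau^2/2$. The penalty is therefore at most

$$\big(1-\lambda-\rho^2+o(1)\big)\,q\tau^2/2,$$

which is negative for large $\tau$. $\square$
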